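# The Exact Gevrey Threshold for Controllability and Stabilizability of Coupled Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled parabolic systems with Dirichlet conditions on a smooth bounded connected domain in $\mathbb R^m$. Every component is actuated on a nonempty open subset that is not dense. The diffusion matrix is constant and coercive, and its largest Jordan block has size $d\ge5$. The coupling is bounded in space and Gevrey of order $s$ in time. For every such diffusion matrix, null controllability holds for all such couplings if and only if $s\le 2(d-1)/(d-4)$ when $m=1$, and if and only if $s\le 3d/(2d-2)$ when $m\ge2$. The same thresholds govern approximate controllability and stabilizability. Above the threshold, we construct real time-periodic couplings with an exponential instability that no control can affect.

## I. Introduction

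Let $\Omega\subset\mathbb R^m$ be a bounded connected open set with smooth boundary, and let $O\subset\Omega$ be open, nonempty, and not dense. We deal with the coupled parabolic system

$$
\begin{cases}\partial_tz=A\Delta z+B(x,t)z+1_Ou&\text{in }\Omega\times(0,\infty)\\ z=0&\text{on }\partial\Omega\times(0,\infty)\\ z(\cdot,0)=z^0&\text{in }\Omega.\end{cases}\tag{1}
$$

The state $z$ and the control $u$ take values in $\mathbb R^n$. The matrix $A$ is coercive but need not be diagonalizable, and $B$ is bounded. For $u=0$ and $B=B(x)$, Wakaiki [1] gave linear matrix inequalities that guarantee exponential stability. We ask whether an unstable system of this class can always be stabilized from $O$, and how much time variation of $B$ the answer tolerates.

Let $d$ be the size of the largest Jordan block of $A$. The closest earlier result is due to Fernández-Cara, González-Burgos, and de Teresa [2], who proved null controllability for every bounded $B$ when $d\le4$; see [3] for background. Blocks of any size are treated in [4], [5] for constant coefficients and in [6] for coefficients that depend only on time. Those works do not cover couplings that vary in space.

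We assume no spatial regularity of $B$, as in [1], [2], and measure its time regularity on the Gevrey scale. Define

$$
s_*:=\begin{cases}\infty&\text{if }d\le4\\[2pt] \dfrac{2(d-1)}{d-4}&\text{if }d\ge5,\ m=1\\[6pt] \dfrac{3d}{2(d-1)}&\text{if }d\ge5,\ m\ge2.\end{cases}\tag{2}
$$

Our main result, Theorem 6.1, states that *for each fixed $A$, the system (1) is null controllable for all couplings of Gevrey order $s$ in time exactly when $s\le s_*$*. The same is true of approximate controllability and of stabilizability. Thus, for $d\ge5$, the dividing line lies strictly between analytic and $C^\infty$ time dependence. It depends on the space dimension, and the critical order is on the controllable side.

There are three difficulties: (i) Each link of a Jordan chain costs half a power of the parameter in the parabolic Carleman estimate, so that estimate stops at $d=4$. (ii) At $s=s_*$ no power of the parameter can be spared. (iii) A counterexample for every $A$ must work with a real coupling and a single Jordan chain.

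For $m\ge2$, we collect many time derivatives of $z$ in one vector. Weights make $\partial_t$ act on this vector as a matrix whose self-commutator has a small negative part, and this matrix is kept in the principal part of an elliptic Carleman estimate. For $m=1$, we use a Carleman weight with kinks whose positions depend on the time frequency. Above the threshold, we pass a solution along an infinite sequence of modes driven by one positive scalar coefficient.

Several underlying ideas come from earlier work. Regularity in time was used for unique continuation by Tataru [7] and, in Gevrey classes for Schrödinger equations, in [8]. Switching between modes goes back to Pliś [9], Hörmander [10], and Meshkov [11], and Meshkov's construction was applied to observability in [12]. The final iteration in time is that of Lebeau and Robbiano [13], in the form given by Miller [14].

Section II collects preliminary facts. Sections III and IV prove observability at the threshold for $m\ge2$ and $m=1$. Section V constructs the counterexamples, and Section VI deduces the main theorem. Examples are given in Section VII.

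*Notation.* We write $|\cdot|$ for Euclidean vector norms and the induced matrix norms. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L^2$ norm and inner product, over $\Omega$ unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Square roots of complex numbers are principal.

## II. Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** The set $\Omega$ is bounded, open, and connected, with $C^\infty$ boundary. The set $O\subset\Omega$ is open and nonempty, and $\Omega\setminus\overline O\ne\emptyset$. The matrix $A\in\mathbb R^{n\times n}$ satisfies $\xi^\top A\xi\ge\alpha|\xi|^2$ on $\mathbb R^n$ for some $\alpha>0$.

**Definition 2.2 (Gevrey couplings).** For $1\le s<\infty$, the class $\mathcal G^s$ consists of all $B\in C^\infty(\mathbb R;L^\infty(\Omega)^{n\times n})$ such that, for some $R\ge1$,

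$$\|\partial_t^kB(t)\|_{L^\infty}\le R^{k+1}(k!)^s\qquad\forall k\ge0,\ \forall t\in\mathbb R.\tag{3}$$

Solutions of (1) are weak solutions, with $z^0\in L^2(\Omega)^n$ and $u\in L^2_{\rm loc}([0,\infty);L^2(\Omega)^n)$.

**Definition 2.3.** The system (1) is *null controllable* if, for all $T>0$ and $z^0$, some control gives $z(T)=0$. It is *approximately controllable* if, for all $T>0$ and $z^0$, the reachable states $z(T)$ are dense in $L^2(\Omega)^n$. It is *stabilizable* if, for every $z^0$, some control gives $\|z(t)\|\to0$.

Put $\mathcal L:=A^{-1}\partial_t-\Delta$ and $Q:=A^{-1}B$. A *free solution* is a solution of (1) with $u=0$, so that

$$\mathcal Lz=Qz.\tag{4}$$

We say that $(A,B)$ is *observable* if, for every $T>0$, all free solutions satisfy

$$\|z(T)\|\le C_T\|z\|_{L^2(O\times(0,T))}.\tag{5}$$

By duality [16, Sec. 2.3], null controllability at time $T$ is equivalent to (5) for the pair $(A^\top,B(T-\cdot)^\top)$. Approximate controllability at time $T$ holds if and only if no nonzero free solution for that pair vanishes on $O\times(0,T)$. Passing to this pair preserves Assumption 2.1, the number $d$, and the class $\mathcal G^s$.

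**Theorem 2.4 (Theorem 1.1 in [2]).** *If $d\le4$, then (1) is null controllable for every bounded measurable $B$.*

In the rest of this section and in Sections III and IV, constants depend on $B$ only through $R$. In particular, they are invariant under time translation. The next lemma is proved in the appendix.

**Lemma 2.5.** *Let $s\ge3/2$ and $B\in\mathcal G^s$. There is $R_1\ge R$ such that, for all $h\in(0,1]$ and all integers $K\ge h^{-2}$, every free solution satisfies*

$$\|\partial_t^kz(t)\|_{H^2(\Omega)}\le(R_1K^s)^{k+2}\|z^0\|\qquad(0\le k\le K+1,\ \ h/2\le t\le h).\tag{6}$$

We write $Y:=\|z\|_{L^2(O\times(0,h))}$.

**Lemma 2.6.** *Suppose that, for some $C\ge1$, the free solutions for $B$ and for all its time translates satisfy*

$$\|z(h)\|\le e^{CK}Y+e^{-K}\|z^0\|\qquad\forall h\in(0,1],\ \forall K\ge Ch^{-2}.\tag{7}$$

*Then $(A,B)$ is observable, with $C_T\le e^{C'/T^2}$ for $T\le1$.*

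*Proof.* It suffices to treat $T\le1$. Set $q:=1+1/(C+1)$, $t_j:=Tq^{-j/2}$, and $K_j:=C(t_j-t_{j+1})^{-2}=K_0q^j$. Then $K_0+\dots+K_{j-1}=(C+1)(K_j-K_0)$. Apply (7) on $[t_{j+1},t_j]$ with $K=K_j$, successively for $j=0,1,\dots$. The remainder tends to zero because $z$ is bounded in $L^2$. Hence

$$\|z(T)\|\le e^{(C+1)K_0}\sum_{j\ge0}e^{-K_j}\,\|z\|_{L^2(O\times(0,T))}.\qquad\blacksquare$$

In Sections III and IV we use a complex Jordan basis, which changes norms only by constant factors. In this basis $A^{-1}=D+N$, where $D$ is diagonal with entries of positive real part, and $N$ is the upper shift in each block. For $\Lambda\ge1$, let $G_\Lambda$ multiply the $l$th coordinate of each block by $\Lambda^{(l-1)/d}$. Then

$$G_\Lambda A^{-1}G_\Lambda^{-1}=D+\Lambda^{-1/d}N,\qquad|G_\Lambda|\le\Lambda^{1-1/d},\qquad|G_\Lambda^{-1}|\le1.\tag{8}$$

## III. Observability in Several Space Dimensions

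Fix nonempty open sets $O_0\Subset O_1\Subset O$. There exists $\psi\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus O_0$; see [15, Lemma 1.1] and [16, Lemma 2.68]. We need the following matrix variant of the usual elliptic Carleman estimate.

**Lemma 3.1.** *There are $\lambda_0,\tau_0,C$, depending only on $\psi$, with the following property. Let $\lambda\ge\lambda_0$, $\tau\ge\tau_0$, $r\in\mathbb R$, $\sigma:=\lambda(\psi-r)$, and $\Phi:=\tau e^\sigma$. Let $M$ be a constant square matrix of any size such that*

$$|M|\le\tau^2,\qquad M^*M-MM^*\succeq-\tau^3I.\tag{9}$$

*If a vector-valued function $v\in H^2\cap H_0^1$ vanishes on $O_0\cup\{|\sigma|\ge3\}$, then*

$$\tau^{3/2}\lambda^2\|e^\Phi v\|+\|e^\Phi\nabla v\|\le C\|e^\Phi(\Delta-M)v\|.\tag{10}$$

*Proof.* Write $M=M_1+iM_2$ with $M_1,M_2$ Hermitian, and put $w:=e^\Phi v$. Then $f:=e^\Phi(\Delta-M)v=\mathcal Sw+\mathcal Aw$, where

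$$\mathcal S:=\Delta+|\nabla\Phi|^2-M_1,\qquad\mathcal A:=-2\nabla\Phi\cdot\nabla-\Delta\Phi-iM_2.$$

The constant matrices commute with the scalar operators, so the mixed scalar–matrix terms in $\operatorname{Re}(\mathcal Sw,\mathcal Aw)$ vanish. Integration by parts gives

$$
\begin{aligned}2\operatorname{Re}(\mathcal Sw,\mathcal Aw)={}&\int_\Omega\Big(4\Phi''(\nabla w,\nabla\bar w)+\big(4\Phi''(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|w|^2\Big)\\&-2\int_{\partial\Omega}\partial_\nu\Phi\,|\partial_\nu w|^2+\tfrac12\big(\|Mw\|^2-\|M^*w\|^2\big).\end{aligned}
$$

Here $\partial_\nu\Phi\le0$ and $\Phi''=\tau e^\sigma(\lambda^2\nabla\psi\nabla\psi^\top+\lambda\psi'')$. On the support of $w$ and for large $\lambda$, we have

$$\Phi''\succeq-C\tau\lambda I,\qquad\Phi''(\nabla\Phi,\nabla\Phi)\ge c\tau^3\lambda^4,\qquad|\Delta^2\Phi|\le C\tau\lambda^4.$$

For large $\lambda$ and $\tau$, the second condition in (9) therefore yields

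$$\|f\|^2\ge\|\mathcal Sw\|^2+c\tau^3\lambda^4\|w\|^2-C\tau\lambda\|\nabla w\|^2.$$

Testing $\mathcal Sw$ against $w$ and using $|M_1|\le\tau^2$, we also get

$$\|\nabla w\|^2\le\|\mathcal Sw\|\|w\|+C\tau^2\lambda^2\|w\|^2.$$

Thus $C\tau\lambda\|\nabla w\|^2\le\frac12\|\mathcal Sw\|^2+C'\tau^3\lambda^3\|w\|^2$, which is absorbed for large $\lambda$. It follows that $\|\mathcal Sw\|+\tau^{3/2}\lambda^2\|w\|\le C\|f\|$. The gradient bound follows from the last display and $\|e^\Phi\nabla v\|\le\|\nabla w\|+C\tau\lambda\|w\|$. ∎

**Theorem 3.2.** *Let $d\ge5$ and $s=3d/(2d-2)$. In every space dimension, $(A,B)$ is observable for all $B\in\mathcal G^s$, with $C_T\le e^{C/T^2}$ for $T\le1$.*

*Proof.* Note that $3/2<s<2$ and $s(1-1/d)=3/2$.

**1.** Call a measurable set $X\subset\Omega$ *visible* if there are $R_X\ge1$ and $c,C>0$ such that

$$\|\partial_t^kz(h)\|_{H^1(X)}\le(R_XK^s)^k\big(e^{CK}Y+e^{-cK}\|z^0\|\big)\tag{11}$$

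for all free solutions, all $h\in(0,1]$, and all integers $K\ge Ch^{-2}$ and $0\le k\le K$. Here $\|v\|_{H^1(X)}^2:=\int_X(|v|^2+|\nabla v|^2)$. Finite unions of visible sets are visible. By increasing $C$, we may always assume that $K$ is large.

If $X$ is visible, then (11) also holds with $R_X=1$ and any prescribed $c$, for a larger $C$. To see this, use (11) with $jK$ in place of $K$, where $j$ is a large integer. For $k\le K$,

$$(R_Xj^sK^s)^ke^{-cjK}\le K^{sk}(R_Xj^se^{-cj})^K,$$

and $R_Xj^se^{-cj}\to0$ as $j\to\infty$. Taking $k=0$ and using Lemma 2.6, we see that it is enough to prove that $\Omega$ is visible.

**2.** We show that $O_1$ is visible. Let $p$ be the Taylor polynomial of $z$ of degree $K$ at $t=h$. Put $\delta:=K^{1-s}/R_2$ with $R_2\ge eR_1$, so that $\delta\le h/2$. By (6),

$$\|z(t)-p(t)\|\le(R_1K^s)^2(eR_1/R_2)^K\|z^0\|\qquad(h-\delta\le t\le h).$$

The Legendre polynomial of degree $j$ on $[0,1]$ has coefficients bounded by $8^j$. Expanding $p$ in these polynomials gives an absolute constant $C_0\ge1$ such that

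$$\frac{\delta^k}{k!}\|p^{(k)}(h)\|_{L^2(O)}\le C_0^K\delta^{-1/2}\|p\|_{L^2(O\times(h-\delta,h))}.$$

With $R_2:=e^4C_0R_1$, we obtain

$$\|\partial_t^kz(h)\|_{L^2(O)}\le(R_2K^s)^k\big(e^{CK}Y+e^{-2K}\|z^0\|\big).$$

The claim follows from (6) and the interpolation inequality

$$\|v\|_{H^1(O_1)}\le C\big(e^K\|v\|_{L^2(O)}+e^{-K}\|v\|_{H^2(\Omega)}\big).$$

**3.** We derive an elliptic inequality for the time derivatives. Define

$$\Lambda:=e^{10}R_1K^s,\qquad w_k:=\Lambda^{-k}\sqrt{K^k/k!},\qquad U:=\big(w_kG_\Lambda\partial_t^kz(h)\big)_{k=0}^K.$$

Let $S$ be the weighted shift given by $(SU)_K:=0$ and

$$(SU)_k:=\frac{w_k}{w_{k+1}}U_{k+1}=\Lambda\sqrt{\frac{k+1}K}\,U_{k+1}\qquad(k<K).$$

Then $|S|=\Lambda$. The matrix $S^*S-SS^*$ is diagonal, with entries $-\Lambda^2/K$ for $k<K$ and $\Lambda^2$ for $k=K$. Since $s<2$, the matrix $M:=S\otimes D$ satisfies (9) with $\tau=K$ for large $K$.

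Differentiating (4) in time and using (8), we get

$$(\Delta-M)U=\Lambda^{-1/d}(S\otimes N)U-\mathcal QU+f.$$

The only nonzero block of $f$ is $f_K=w_KG_\Lambda A^{-1}\partial_t^{K+1}z(h)$, and

$$(\mathcal QU)_k=\sum_{j=0}^k\binom kj\frac{w_k}{w_{k-j}}\,G_\Lambda\,\partial_t^jQ(h)\,G_\Lambda^{-1}U_{k-j}.$$

For $j\le k\le K$,

$$\binom kj\frac{w_k}{w_{k-j}}R^j(j!)^s=\Big(\frac R\Lambda\Big)^j\sqrt{\frac{K^jk!}{(k-j)!}}\,(j!)^{s-1}\le\Big(\frac{RK^s}\Lambda\Big)^j\le e^{-10j}.$$

Young's inequality for sequences and (8) give $|\mathcal QU|\le C\Lambda^{1-1/d}|U|$. Hence

$$|(\Delta-M)U|\le CK^{3/2}|U|+|f|\quad\text{a.e. in }\Omega.\tag{12}$$

Moreover, $\sum_kw_k^2(R_1K^s)^{2k}\le\exp(e^{-20}K)$ and $w_K(R_1K^s)^K\le e^{-19K/2}$. For large $K$, (6) therefore implies

$$\|U\|_{H^1(\Omega)}\le e^{K/10}\|z^0\|,\qquad\|f\|\le e^{-9K}\|z^0\|.\tag{13}$$

**4.** Put $X_r:=O_1\cup\{x\in\Omega:\psi(x)>r\}$, and suppose that $X_r$ is visible. Let $\chi:=\chi_0(x)\chi_1(\sigma)$ be a product of smooth cutoffs. The factor $\chi_0$ vanishes on $O_0$ and equals $1$ outside a compact subset of $O_1$. The factor $\chi_1$ is supported in $(-3,2)$ and equals $1$ on $[-2,1]$.

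Apply (10) to $\chi U$ with $\tau=K$. Fix $\lambda$, independently of $K$, $h$, and $r$, so large that the term $CK^{3/2}|U|$ in (12) is absorbed. We use the following facts:

- On the support of $\chi$, we have $\Phi\le8K$.
- The commutator $[\Delta,\chi]$ vanishes outside $X_r\cup\{\sigma\le-2\}$.
- On $X':=X_{r-1/\lambda}\setminus X_r$, we have $\chi=1$, $\nabla\chi=0$, and $\Phi\ge K/e$.

They yield

$$e^{K/e}\|U\|_{H^1(X')}\le Ce^{8K}\big(\|f\|+\|U\|_{H^1(X_r)}\big)+Ce^{K/e^2}\|U\|_{H^1(\Omega)}.$$

Using (11) on $X_r$ with $R_X=1$ and $c=10$, we have

$$\|U\|_{H^1(X_r)}\le e^{K/10}\big(e^{CK}Y+e^{-10K}\|z^0\|\big).$$

Since $e^{-1}-e^{-2}>1/5$, these bounds and (13) give

$$\|U\|_{H^1(X')}\le e^{CK}Y+e^{-K/10}\|z^0\|$$

for large $K$. Because $w_k\ge\Lambda^{-k}$ for $k\le K$, the set $X'$ is visible, and so is $X_{r-1/\lambda}$.

For $r=\max\psi$ we have $X_r=O_1$. After finitely many steps we reach $r\le0$, where $X_r=\Omega$. ∎

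## IV. Observability in One Space Dimension

In this section $m=1$, $d\ge5$, $s=2(d-1)/(d-4)$, and $B\in\mathcal G^s$. We extend $z$ by odd reflections and $Q$ by even reflections across the endpoints of $\Omega$, so that (4) holds for all $x\in\mathbb R$.

Only times $|t|\le1$ will matter. We may thus multiply $Q$ by a fixed compactly supported Gevrey function of order $s$ that equals $1$ on $[-1,1]$. The Fourier transform in time then satisfies

$$|\hat Q(x,\omega)|\le Ce^{-2c_0|\omega|^{1/s}}\tag{14}$$

for some $c_0>0$. The constants in the next lemma depend on $Q$ only through (14).

**Lemma 4.1.** *There are $\delta\in(0,1/4]$ and $C>0$ with the following property. For $h\in(0,1]$ and $\tau\ge Ch^{-2}$, put*

$$\varphi(x):=\frac{(2\delta-x)^2}{2\delta},\qquad\Phi(x,t):=\tau\varphi(x)+\tau\cos(t/h).$$

*If $v$ has compact support in $(0,\delta)\times\mathbb R$ and $v,\partial_tv,\partial_x^2v\in L^2$, then*

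$$\|e^\Phi v\|_{L^2(\mathbb R^2)}\le e^{C\tau^{1-4/d}}\|e^\Phi(\mathcal L-Q)v\|_{L^2(\mathbb R^2)}.\tag{15}$$

*Proof.* Put $\kappa:=C_1\tau^{1-2/d}$. We choose first $C_1$ large, then $\delta$ small, and then $\tau$ large. In Steps 1–3, the constants $c,C$ do not depend on $C_1$ or $\delta$.

**1.** Let $\mathcal R(\omega)$ be the set of numbers $\operatorname{Re}\sqrt{ia\omega}$, where $a$ runs over the diagonal entries of $D$. For each sign of $\omega$, these are fixed positive multiples of $|\omega|^{1/2}$. Distinct elements of $\mathcal R(\omega)\cap[\tau/2,3\tau]$ are therefore at least $c\tau>2\kappa$ apart.

The function $q:=-\tau\varphi'$ decreases linearly from $2\tau$ to $\tau$ on $[0,\delta]$. Define

$$W(x,\omega):=\tau\varphi(x)-\frac\delta{2\tau}\Big(\kappa-\operatorname{dist}\big(q(x),\mathcal R(\omega)\big)\Big)_+^2,\qquad\tilde q:=-\partial_xW.$$

Where $|q-r|<\kappa$ for some $r\in\mathcal R(\omega)$, we have $\tilde q=r+\kappa\operatorname{sgn}(q-r)$ a.e. Elsewhere $\tilde q=q$. Hence $\tilde q$ is nonincreasing in $x$, lies in $[\tau/2,3\tau]$, and stays at distance at least $\kappa$ from $\mathcal R(\omega)$.

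The correction term in $W$ is bounded by $\delta\kappa^2/\tau$ and vanishes unless $|\omega|\asymp\tau^2$. In that range, the elements of $\mathcal R(\omega)$ have derivatives $O(1/\tau)$. Therefore

$$|W(x,\omega)-W(x,\omega')|\le\frac{C\delta\kappa^2}\tau\min\Big\{1,\frac{|\omega-\omega'|}{\kappa\tau}\Big\}\le C\delta C_1^2|\omega-\omega'|^{1/s}.\tag{16}$$

The last inequality uses $\min\{1,x\}\le x^{1/s}$ and the identity $(2-2/d)/s=1-4/d$. Choose $\delta$ so that $C\delta C_1^2\le c_0$.

Set $\|g\|_W:=\|e^W\hat g\|_{L^2((0,\delta)\times\mathbb R)}$. By (14), (16), and Young's inequality, $\|Qg\|_W\le C\|g\|_W$. Multiplication by $\sin(t/h)$ shifts frequencies by $\pm1/h$, and $1/h\le\tau$. The first bound in (16) thus gives $\|\sin(t/h)g\|_W\le C\|g\|_W$.

**2.** Fix $\omega$ and $a$, and put $\zeta:=\sqrt{ia\omega}$ and $r:=\operatorname{Re}\zeta$. For $g\in H_0^1(0,\delta)$ and $w:=e^Wg$,

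$$e^W(\partial_x\mp\zeta)g=w'+(\tilde q\mp\zeta)w.$$

Multiply by $\bar w\operatorname{sgn}(\tilde q\mp r)$, integrate, and take real parts. The sign changes at most once, from positive to negative. The term containing $w'$ contributes $|w(x_0)|^2\ge0$ if the sign changes at $x_0$, and zero otherwise. Consequently,

$$\|e^W(\partial_x\mp\zeta)g\|_{L^2(0,\delta)}\ge\operatorname*{ess\,inf}|\tilde q\mp r|\;\|e^Wg\|_{L^2(0,\delta)}.$$

Apply this to both factors of $\partial_x^2-\zeta^2$. The product of the two lower bounds is at least

$$(\tau/2+r)\max\{\kappa,r-3\tau\}\ge c\,\frac\kappa\tau(\tau^2+|\omega|),$$

as one checks separately for $r\le6\tau$ and $r>6\tau$. Integrating in $\omega$, we obtain, for every $g$ with the support and regularity of $v$,

$$cC_1\tau^{-2/d}\big(\tau^2\|g\|_W+\|\partial_tg\|_W\big)\le\|D\partial_tg-\partial_x^2g\|_W.\tag{17}$$

**3.** Let $G:=G_{\tau^2}$, $g:=e^{\tau\cos(t/h)}Gv$, and $f:=e^{\tau\cos(t/h)}G(\mathcal L-Q)v$. By (8),

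$$D\partial_tg-\partial_x^2g=f-\tau^{-2/d}N\partial_tg+GQG^{-1}g-\frac\tau h\sin(t/h)(D+\tau^{-2/d}N)g.$$

Since $\tau/h\le\tau^{3/2}\le\tau^{2-2/d}$, the right-hand side has norm at most

$$\|f\|_W+C\tau^{-2/d}\big(\tau^2\|g\|_W+\|\partial_tg\|_W\big).$$

For large $C_1$, (17) gives $\|g\|_W\le\|f\|_W$. Finally, $0\le\tau\varphi-W\le C_1^2\tau^{1-4/d}$ and $|G|\le\tau^2$, so Plancherel's theorem gives (15). ∎

**Theorem 4.2.** *Let $m=1$, $d\ge5$, and $s=2(d-1)/(d-4)$. Then $(A,B)$ is observable for all $B\in\mathcal G^s$, with $C_T\le e^{C/T^2}$ for $T\le1$.*

*Proof.* **1.** We verify (7). Move the time origin to $3h/4$, keeping the meanings of $Y$ and $z^0$, and let $I_\rho:=(-\rho h,\rho h)$. Call a bounded interval $X$ *visible* if there are $\rho\in(0,1/4]$ and $c,C>0$ such that

$$\|z\|_{L^2(X\times I_\rho)}\le e^{C\tau}Y+e^{-c\tau}\|z^0\|$$

for all free solutions, all $h\in(0,1]$, and all $\tau\ge Ch^{-2}$. Every subinterval of $O$ is visible.

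Replacing $\tau$ by a multiple of itself makes $c$ as large as we wish. By (6), the local $H^2$ norms of $z(t)$ for $t\in I_\rho$ are bounded by $\|z^0\|$ times a fixed power of $\tau$. Interpolation then gives the same estimate for $\partial_xz$ on $X\times I_\rho$, again with arbitrarily large $c$.

**2.** Suppose that $(0,\delta_1)$ is visible, where $\delta_1\le\delta/4$. Take a cutoff $\chi$ supported in $(0,\delta)\times I_\rho$ and equal to $1$ on $[\delta_1/2,3\delta/4]\times I_{\rho/2}$, with bounded $x$-derivatives and $|\partial_t\chi|\le C/h$. Apply Lemma 4.1 to $\chi z$, with $\rho h/\pi$ in place of $h$.

The function $(\mathcal L-Q)(\chi z)=[\mathcal L,\chi]z$ is supported in two regions. The first is $(0,\delta_1)\times I_\rho$, where $\Phi\le2\tau$ and Step 1 applies. In the second, $x\ge3\delta/4$ or $\rho h/2\le|t|\le\rho h$, and hence

$$\Phi\le\tau\big(1+\varphi(3\delta/4)\big).$$

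On the other hand, $\varphi'\le-1$. For a small $\rho'>0$ independent of $h$, we thus have

$$\Phi\ge\tau\big(1+\varphi(3\delta/4)+\delta/8\big)\quad\text{on }(\delta_1/2,\delta/2)\times I_{\rho'}.$$

The gain $e^{-\delta\tau/8}$ dominates the loss in (15) and all powers of $\tau$. Therefore $(0,\delta/2)$ is visible.

**3.** By translation and reflection, every visible interval can be extended by $\delta/4$ on each side. Thus $\Omega$ is visible. The energy estimate bounds the norm of the final state by $Ch^{-1/2}\|z\|_{L^2(\Omega\times I_\rho)}$. This proves (7), and Lemma 2.6 applies. ∎

## V. Compactly Supported Solutions Above the Threshold

Let $d\ge5$ and $s>s_*$. We take $m\in\{1,2\}$ until the last step of the proof of Theorem 5.2.

*Matrices.* Choose an eigenvalue $a$ of $A^{-1}$ and a Jordan chain $v_1,\dots,v_d$ with $A^{-1}v_l=av_l-v_{l-1}$, where $v_0:=0$. If $a$ is real, choose a real chain. Otherwise, the chain and its conjugate are jointly linearly independent. In both cases there are *real* matrices $E\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{4\times n}$ such that

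$$Ev_1=v_d,\quad Ev_l=0\ \ (l>1),\qquad Fv_l=e_l\ \ (l\le4),\quad Fv_l=0\ \ (l>4).$$

Here $e_1,\dots,e_4$ is the standard basis of $\mathbb R^4$.

*Exponents.* Let $\eta>0$ be small. Put $\gamma:=1-2/d$ if $m=1$, and $\gamma:=1/2+\eta$ if $m=2$. Set $\beta:=(1+\gamma)d/(d-1)$. For $m=1$ we have $\beta=2$ and $s_*=(1+\gamma)/(2\gamma-1)>2$. For $m=2$ we have $\beta\to s_*<2$ as $\eta\to0$. We can therefore fix $\eta$ so that

$$
\begin{gathered}2\gamma-1\ge2\eta,\qquad\gamma\le1-\eta,\qquad\beta<s(1-\eta),\\ 1+\gamma<s(2\gamma-1-\eta)\ \text{ if }m=1,\qquad\beta\le2-\eta\ \text{ if }m=2.\end{gathered}\tag{18}
$$

*Modes.* For each integer $\nu\ge\nu_0$, with $\nu_0$ large, define a *stage* with parameters

$$\tau:=2^\nu,\qquad\kappa:=2^{\lceil\gamma\nu\rceil},\qquad\ell:=\tau^{\gamma-1-\eta}.$$

The stage is the following list of integers with signs:

$$(\tau,-),\ (\tau+2\kappa,+),\ (\tau+\kappa,-),\ (\tau+3\kappa,+),\ (\tau+2\kappa,-),\ \dots,\ (4\tau,-).$$

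Concatenate the stages and number their entries, called *modes*, by $j=0,1,\dots$. Let $k_j$ be the integer of mode $j$. The transition from $j$ to $j+1$ has one of three types:

- (a) $(k,-)\to(k+2\kappa,+)$;
- (b) $(k,+)\to(k-\kappa,-)$;
- (c) $(4\tau,-)\to(2\tau,-)$, which starts the next stage.

In statements about mode $j$, the parameters $\tau,\kappa,\ell$ are those of its stage. All asymptotic estimates are uniform as $\tau\to\infty$. Define coordinates, frequencies, and phases by the following table.

| | $m=1$ | $m=2$ |
|---|---|---|
| coordinate $y$ | $y=\lvert x\rvert-1$ | $x=e^y(\cos\theta,\sin\theta)$ |
| $\omega_j$ | $k_j^2$ | $\lceil\tau^\beta\rceil$ |
| $\Psi_j$ | $\omega_jt$ | $\omega_jt+k_j\theta$ |
| $\mu(y)$ | $1$ | $e^{-2y}$ |
| $\zeta_j(y)$ | $\sqrt{ia\omega_j}$ | $\sqrt{k_j^2+ia\omega_je^{2y}}$ |
| $\zeta_*$ | $\sqrt{ia}$ | $1$ |

In both cases $\omega_j\asymp\tau^\beta$ and $r_*:=\operatorname{Re}\zeta_*>0$. Also $\zeta_j/k_j=\zeta_*+O(\tau^{-\eta})$ for $y\le0$, and

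$$(a\partial_t-\Delta)\big(e^{i\Psi_j}U(y)\big)=e^{i\Psi_j}P_jU,\qquad P_j:=\mu\,(\zeta_j^2-\partial_y^2).$$

*Intervals.* Place intervals $I_{-1},I_0,I_1,\dots$ from left to right on the $y$-axis. The interval $I_j$ will carry the transition from $j$ to $j+1$. Its length is $\ell$ for types (a) and (b), and $\tau^{-\eta}$ for type (c). The gap between $I_{j-1}$ and $I_j$ has length $\ell$, and $I_{-1}$ has the same length as $I_0$.

Each stage occupies a length $O(\tau^{-\eta})$, and these lengths are summable. We position the intervals so that they accumulate at $y=0$. Then $|y|\le C\tau^{-\eta}$ on the convex hull $J_j$ of $I_{j-1}\cup I_j$.

*The main coefficient.* Since $\cos(\pi/d)>4/5$, the equation $\xi^d=i^{d-1}(|\zeta_*|/\zeta_*)^d$ has roots $\xi_\pm$ with $\pm\operatorname{Re}\xi_\pm\ge4/5$. Let $\xi_j$ be the root selected by the sign of mode $j$. For a positive function $b(y)$, set

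$$p_j:=\frac{\xi_j\,\omega_j^{1-1/d}\,b^{1/d}}{2|\zeta_*|k_j\kappa},\qquad\epsilon_j:=\frac{2\zeta_*k_j\kappa\,p_j}{i\omega_j},\qquad\text{so that}\quad\epsilon_j^d=\frac b{i\omega_j}.\tag{19}$$

Choose $b$ constant on each $I_j$, with $|p_j|=2r_*$ for types (a) and (c), and $|p_j|=r_*/4$ for type (b). On $I_{-1}$, use the same value as on $I_0$. By the definition of $\beta$, all these values are $\asymp1$. Interpolate smoothly in the gaps, keeping $b\asymp1$ and $|b^{(q)}|\le C_q\ell^{-q}$.

**Lemma 5.1.** *If $\nu_0$ is large, there are smooth functions $U_j:J_j\to\mathbb C\setminus\{0\}$ and $V_j:J_j\to\mathbb C^n$ such that $Z_j:=e^{i\Psi_j}U_jV_j$ satisfies*

$$|\mathcal LZ_j-bEZ_j|\le C\tau^{-2}|U_j|,\tag{20a}$$

$$V_j=\sum_{l=1}^d\epsilon_j^{\,l-1}\big(1+o(1)\big)v_l,\tag{20b}$$

$$\rho_j:=-\partial_y\log|U_j|=\operatorname{Re}(\zeta_j-\kappa p_j)+o(\kappa).\tag{20c}$$

*Moreover, the spatial derivatives of $Z_j$ of order $q$ are bounded by $C_q\tau^q|U_j|$.*

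*Proof.* We omit the index $j$ except in $p_j$. Seek $U=\exp\int(\kappa p-\zeta)\,dy$. For any function $f$,

$$U^{-1}P(fU)=\mu\big[(2\zeta\kappa p-\kappa^2p^2-\kappa p'+\zeta')f+2(\zeta-\kappa p)f'-f''\big].$$

Pass to the variable $y/\ell$. In this proof, each $O$-estimate also holds for derivatives of every fixed order in that variable. By (18), the quantities

$$\mu-1,\qquad\zeta/k-\zeta_*,\qquad\zeta'/k,\qquad\kappa/k,\qquad1/(\kappa\ell)$$

are all $O(\tau^{-\eta})$. Induction on $l\le d$ gives

$$P^lU=(2\zeta_*k\kappa)^l\big(p^l+\tau^{-\eta}H_l[p]\big)U,\tag{21}$$

where $H_l[p]$ is a polynomial in $p$ and finitely many of its rescaled derivatives, with $O(1)$ coefficients. Both $p_j$ and $1/p_j$ are $O(1)$. Using the root near $1$, define

$$p^{[0]}:=p_j,\qquad p^{[r+1]}:=p_j\big(1-\tau^{-\eta}p_j^{-d}H_d[p^{[r]}]\big)^{1/d}.$$

For each fixed $r$ and large $\tau$, induction shows that $p^{[r+1]}-p^{[r]}=O(\tau^{-(r+1)\eta})$. Take $p:=p^{[r]}$ with a fixed integer $r\ge2/\eta$. Then $p=p_j+O(\tau^{-\eta})$, which gives (20c). Furthermore,

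$$p^d+\tau^{-\eta}H_d[p]-p_j^d=\tau^{-\eta}\big(H_d[p^{[r]}]-H_d[p^{[r-1]}]\big)=O(\tau^{-2}).\tag{22}$$

Define

$$Z:=e^{i\Psi}\sum_{l=1}^d(i\omega)^{1-l}(P^{l-1}U)\,v_l.$$

The chain relations give

$$\mathcal LZ-bEZ=e^{i\Psi}\big((i\omega)^{1-d}P^dU-bU\big)v_d.$$

Since $(k\kappa)^d\omega^{1-d}\asymp1$, equations (19), (21), and (22) yield (20a). The expansion (20b) and the derivative bounds follow from (21) and $\ell^{-1}\le\tau$. ∎

**Theorem 5.2.** *Let $m\ge1$, $d\ge5$, and $s>s_*$. For every ball $X\Subset\Omega$, there are a real time-periodic $B\in\mathcal G^s$ and a nonzero function $z\in C^\infty(\mathbb R^m\times\mathbb R;\mathbb R^n)$, with the same period, such that*

$$\partial_tz=A\Delta z+Bz,\qquad\operatorname{supp}z\subset X\times\mathbb R.$$

*Proof.* **1.** We first show that mode $j+1$ overtakes mode $j$ on $I_j$. Within a stage, $|p_{j+1}|=|p_j|(1+o(1))$ and

$$\zeta_j-\zeta_{j+1}=(k_j-k_{j+1})(\zeta_*+o(1)).$$

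For $m=2$, this follows from $\zeta_j^2-\zeta_{j+1}^2=k_j^2-k_{j+1}^2$. By (20c), on $I_j$ we have

$$
\rho_j-\rho_{j+1}\ge\begin{cases}r_*\kappa\,(-2+16/5-o(1))&\text{for type (a)}\\ r_*\kappa\,(1-1/2-o(1))&\text{for type (b)}\\ r_*\tau\,(2-o(1))&\text{for type (c).}\end{cases}
$$

Multiply the $U_j$ successively by constants so that $|U_{j+1}|=|U_j|$ at the midpoint of $I_j$. Then

$$
\begin{aligned}|U_{j+1}|&\le e^{-\Gamma_j}|U_j|&&\text{on the first quarter of }I_j,\\ |U_j|&\le e^{-\Gamma_j}|U_{j+1}|&&\text{on the last quarter of }I_j.\end{aligned}\tag{23}
$$

Here $\Gamma_j=c\tau^{2\gamma-1-\eta}$ for types (a) and (b), and $\Gamma_j=c\tau^{1-\eta}$ for type (c).

Within a stage, $|\omega_{j+1}-\omega_j|$ is $O(\tau^{1+\gamma})$ if $m=1$, and zero if $m=2$. For type (c), it is $O(\tau^\beta)$. In all cases, (18) gives

$$\Gamma_j\ge c\tau^\eta,\qquad|\omega_{j+1}-\omega_j|^{1/s}=o(\Gamma_j).\tag{24}$$

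**2.** Let $\chi_j(y)$ be a smooth cutoff supported in $J_j$. It rises from $0$ to $1$ in the first quarter of $I_{j-1}$, falls back to $0$ in the last quarter of $I_j$, and satisfies $|\chi_j^{(q)}|\le C_q\tau^q$.

Call the closed ball bounded by $y=\sup I_{-1}$ the *core*. Let $\chi_{-1}$ equal $1$ on the core, except in the last quarter of $I_{-1}$, where it falls smoothly to $0$. Since $n\ge5$, there is a real vector $v_*\ne0$ with $Fv_*=0$. Define

$$z:=\chi_{-1}v_*+\operatorname{Re}\sum_{j\ge0}\chi_jZ_j\quad\text{for }|x|<1,\qquad z:=0\quad\text{for }|x|\ge1.$$

This function is $2\pi$-periodic in time.

To check smoothness, consider the function of $y$ that equals $|U_j|$ between the midpoints of $I_{j-1}$ and $I_j$. It is continuous and, by Step 1, dominates the amplitudes of all modes present at $y$. Its logarithmic derivative is at most $-c\tau$, and each stage ends with an interval of length $\tau^{-\eta}$. Hence $|U_j|\le C\exp(-c\tau^{1-\eta})$ on $J_j$. Differentiating $\chi_jZ_j$ costs only powers of $\tau$, so $z\in C^\infty(\mathbb R^m\times\mathbb R)$.

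**3.** We separate the modes by functionals that do not depend on time. On $I_j$, consider the four numbers

$$\epsilon_j/|\epsilon_j|,\qquad\bar\epsilon_j/|\epsilon_j|,\qquad\epsilon_{j+1}/|\epsilon_j|,\qquad\bar\epsilon_{j+1}/|\epsilon_j|.$$

They are bounded and uniformly separated. Indeed, by (19), the $d$th powers of the first and third lie on the negative imaginary axis, while those of their conjugates lie on the positive imaginary axis. For types (a) and (b), the first and third have different fixed arguments because $\xi_+\ne\xi_-$. For type (c), their moduli are separated because $\omega_{j+1}/\omega_j$ tends to $1/4$ or to $2^\beta$.

Divide the $l$th row of $F[V_j\ \bar V_j\ V_{j+1}\ \bar V_{j+1}]$ by $|\epsilon_j|^{l-1}$. By (20b), the result is the Vandermonde matrix of these four numbers, up to $o(1)$. It therefore has a uniformly bounded inverse. Where only mode $j$ is present, the same argument applies to the first two rows of $F[V_j\ \bar V_j]$.

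We obtain piecewise smooth row vectors $\pi_j(y)$ on $J_j$ with $\pi_jV_j=1$ and $\pi_j\bar V_j=0$. They also annihilate $V_{j\pm1}$ and $\bar V_{j\pm1}$ wherever those modes are present. Since $|\epsilon_j|\asymp\tau^{-\beta/d}$ and $\beta/d\le2/5$, we have $|\pi_j|\le C\tau^{6/5}$. Outside the core,

$$\Pi_jz=\chi_j\ \text{ on }J_j,\qquad\text{where }\Pi_j:=2e^{-i\Psi_j}U_j^{-1}\pi_j.\tag{25}$$

**4.** For $|x|<1$ outside the core, define the real matrix

$$Q:=bE+\operatorname{Re}\sum_{j\ge0}1_{J_j}\Big[(\mathcal LZ_j-bEZ_j)\,\Pi_j-\big([\Delta,\chi_j]Z_j\big)\,\Pi_{j'}\Big].$$

Here $j':=j-1$ on $I_{j-1}$ and $j':=j+1$ on $I_j$; the commutator vanishes elsewhere. At most two indices contribute at each point. Since $\chi_{j'}=1$ on the support of the commutator, (25) gives $Qz=\mathcal Lz$.

The term $bE$ is bounded and independent of time. So is the first term in the brackets, by (20a). The second term depends on time only through the factor $e^{i\varpi t}$, where $\varpi:=\omega_j-\omega_{j'}$. By (23), its norm is at most $C\tau^4e^{-\Gamma}$, where $\Gamma:=\Gamma_{\min\{j,j'\}}$. We have $|\varpi|^q\le(q!)^se^{s|\varpi|^{1/s}}$ for all $q\ge0$. By (24), the $q$th time derivative of that term is thus bounded by

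$$C\tau^4e^{-\Gamma+s|\varpi|^{1/s}}(q!)^s\le C(q!)^s,$$

uniformly in $j$ and $q$.

In the core, $z$ never vanishes. If $\chi_0\ne0$, then $Fz\ne0$ because $FV_0$ and $F\bar V_0$ are independent. If $\chi_0=0$, then $z=v_*$. There we set

$$Q:=(\mathcal Lz)z^\top/(z^\top z).$$

This is a quotient of trigonometric polynomials in $t$ with bounded coefficients, and the denominator is bounded away from zero by compactness. It is therefore analytic in $t$, uniformly in $x$.

Finally, set $Q:=0$ for $|x|\ge1$. Then $B:=AQ$ is periodic and satisfies (3), and $z$ solves the equation on $\mathbb R^m\times\mathbb R$.

**5.** Let $m\ge3$, and let $(z,Q)$ be the planar pair just constructed. Write $x=(x',x_m)$, $\varrho:=|x'|$, and $q:=(m-2)/2$. The function

$$\tilde z(x,t):=\varrho^{-q}z(\varrho-2,x_m,t)$$

is smooth and compactly supported in space, with $\varrho\ge1$ on its support. The radial formula for the Laplacian gives

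$$\mathcal L\tilde z=\big(Q(\varrho-2,x_m,t)+q(q-1)\varrho^{-2}1_{\{\varrho\ge1\}}I\big)\tilde z.$$

The new coefficient is again periodic and satisfies (3). In every dimension, a translation and a parabolic rescaling move the support into $X$. ∎

**Remark 5.3 (Why the dimension matters).** For $m=1$, the decay rate of a mode is tied to its time frequency, so every short transition changes the frequency. For $m\ge2$, the angular wave number raises the decay rate at a fixed time frequency. The coupling then has to oscillate in time only on the long intervals of type (c), where its oscillating part can be much smaller.

## VI. Controllability and Stabilizability

We can now state the main result.

**Theorem 6.1.** *Let Assumption 2.1 hold, let $1\le s<\infty$, and define $s_*$ by (2). The following statements are equivalent:*

*(i) $s\le s_*$.*

*(ii) The system (1) is null controllable for every $B\in\mathcal G^s$.*

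*(iii) The system (1) is approximately controllable for every $B\in\mathcal G^s$.*

*(iv) The system (1) is stabilizable for every $B\in\mathcal G^s$.*

*If $s>s_*$, there are a time-periodic $B\in\mathcal G^s$, an initial state $z^0\in C_0^\infty(\Omega)^n$, and $c>0$ such that $\|z(t)\|\ge ce^t$ for every control and all $t\ge0$.*

*Proof.* **1.** Assume (i). The classes $\mathcal G^s$ increase with $s$. Hence $(A^\top,B)$ is observable for every $B\in\mathcal G^s$, by Theorems 3.2 and 4.2 if $d\ge5$, and by Theorem 2.4 and duality if $d\le4$. This gives (ii), and (ii) implies (iv).

If a free solution for such a pair vanishes on $O\times(0,T)$, then (5) shows that it vanishes at every time in $(0,T]$. By continuity, its initial state is zero. This gives (iii).

**2.** Assume $s>s_*$. Apply Theorem 5.2 to $A^\top$ and a ball compactly contained in $\Omega\setminus\overline O$. We obtain a coupling $B_1$ and a periodic solution $\phi$. Periodicity and forward uniqueness imply $\phi(0)\ne0$.

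Set $B(x,t):=B_1(x,-t)^\top+I$. Since $\phi$ vanishes on $O$, every solution of (1) satisfies

$$\frac d{dt}\big(z(t),\phi(-t)\big)=\big(z(t),\phi(-t)\big),$$

whatever the control. Thus $(z(t),\phi(-t))=e^t(z^0,\phi(0))$. The reachable states lie in a closed affine hyperplane, so (iii) fails. Taking $z^0=\phi(0)$ gives $\|z(t)\|\ge ce^t$, so (ii) and (iv) fail as well. ∎

**Remark 6.2 (Time-invariant couplings).** Every $B\in L^\infty(\Omega)^{n\times n}$ belongs to $\mathcal G^1$, and $s_*>3/2$. On smooth connected domains, the systems analyzed in [1] are therefore null controllable for every Jordan structure of $A$, provided that all components are actuated on $O$.

## VII. Examples

Let $A$ be a single Jordan block of size $d$ with eigenvalue $1$. It is coercive with $\alpha=1-\cos(\pi/(d+1))$. The thresholds are as follows.

| $d$ | $\le4$ | $5$ | $6$ | $7$ | $8$ | $\to\infty$ |
|---|---|---|---|---|---|---|
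| $m=1$ | $\infty$ | $8$ | $5$ | $4$ | $7/2$ | $2$ |
| $m\ge2$ | $\infty$ | $15/8$ | $9/5$ | $7/4$ | $12/7$ | $3/2$ |

Consider real couplings of the form

$$B(x,t)=\sum_{k\in\mathbb Z}B_k(x)e^{ik\omega_0t},\qquad\|B_k\|_{L^\infty}\le Ce^{-\sqrt{|k|}},\tag{26}$$

with arbitrary $C,\omega_0>0$. They belong to $\mathcal G^2$.

### A. 1-D case

Let $\Omega=(0,1)$. Since $s_*>2$ for every $d$, all couplings (26) give null controllable systems.

### B. 3-D case

Let $\Omega$ be the unit ball of $\mathbb R^3$, let $d=5$, and choose $s\in(15/8,2)$. The periodic coupling in Theorem 6.1 has Fourier coefficients of size $O(e^{-c|k|^{1/s}})$, so it has the form (26). The resulting system of five real equations cannot be stabilized from $O$, although each equation has its own control.

## VIII. Conclusion

For each constant coercive diffusion matrix, we have found the exact Gevrey order in time up to which all spatially bounded couplings give controllable and stabilizable systems, when every component is actuated on a subdomain. This order depends only on the size of the largest Jordan block and on whether the space dimension is one.

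The counterexample couplings are only asserted to be bounded in space. We have not determined how the thresholds change when spatial smoothness is also imposed. Nor do we claim that the bound $e^{C/T^2}$ on the observability constant is optimal.

## Appendix: Proof of Lemma 2.5

Suppose that $\partial_tw=A\Delta w+f$ on a time interval, with zero boundary and initial values. Then

$$\|\partial_tw\|_{L^2_{x,t}}\le C\|f\|_{L^2_{x,t}},\tag{27}$$

where $C$ depends only on $A$. To see this, extend $f$ by zero, expand in Dirichlet eigenfunctions, and take the Fourier transform in time. The multiplier $i\omega(i\omega I+\lambda A)^{-1}$ is uniformly bounded for $\omega\in\mathbb R$ and $\lambda>0$, because $A$ has no eigenvalue on the imaginary axis.

Applying (27) to difference quotients multiplied by time cutoffs shows that a free solution is smooth for $t>0$, with values in $H^2\cap H_0^1$. The derivatives $z_k:=\partial_t^kz$ satisfy

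$$\partial_tz_k=A\Delta z_k+\sum_{j=0}^k\binom kj(\partial_t^jB)z_{k-j}.\tag{28}$$

For $j\le k\le K+3$, (3) gives

$$\binom kj\|\partial_t^jB\|_{L^\infty}\le R\,(4^sRK^s)^j.$$

Put $t_k:=kh/(2K+6)$ and $a_k:=\|z_k\|_{L^2(\Omega\times(t_k,h))}$. Multiply $z_k$ by the cutoff that rises linearly from $0$ at $t_k$ to $1$ at $t_{k+1}$ and then stays equal to $1$. Its slope is at most $8K/h\le8K^s$. By (27) and (28),

$$a_{k+1}\le CK^sa_k+C\sum_{j=0}^k(4^sRK^s)^ja_{k-j}\qquad(k\le K+2).$$

For a sufficiently large $R'$, induction yields $a_k\le(R'K^s)^ka_0$ for $k\le K+3$. The energy estimate gives $a_0\le Ch^{1/2}\|z^0\|$. By the Sobolev inequality on $[h/2,h]$,

$$\|z_k(t)\|\le C\big(h^{-1/2}a_k+h^{1/2}a_{k+1}\big)\le C(R'K^s)^{k+1}\|z^0\|\qquad(k\le K+2).$$

Solving (28) for $\Delta z_k$ and using $\|z_k\|_{H^2}\le C\|\Delta z_k\|$ proves (6). ∎
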